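\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Tracking an Auto-Regressive Process When Packets Arrive Out of Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sender describes an $n$-dimensional AR[1] process in packets of finite rate, and a receiver estimates the current value of the process in every time slot. If the packets arrive in order, it is known that quantizing the receiver's error is optimal for large $n$. We solve the problem for an arbitrary schedule of rates and delays that is known in advance, so that packets may overtake one another in any pattern. For the Gauss--Markov process with i.i.d.\ components, we determine the entire region of achievable packet rates and mean square errors as $n\to\infty$. The region is described by a convex system of scalar Riccati inequalities, and is attained by combining prediction, binning and time sharing. The converse holds for every $n$. The codes also work for non-Gaussian AR[1] processes with the same covariance, provided the norms of the innovations concentrate. We deduce that one code can be optimal at all times if and only if no packet is overtaken. For any number of parallel links with different rates and delays, with a sample in every slot, we give a finite-dimensional formula for the best long-run accuracy that becomes exact in the limit of short slots.
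\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
A monitor that follows a remote process often has more than one path to it, say a low-rate link with a short delay and a high-rate link with a long one. Packets on the slow link are then overtaken by packets sent later. If packets carried exact samples of a Markov process, an overtaken packet could be thrown away. At finite rates it is still useful, because the fresher packets leave an error. We determine exactly how useful it is.

Consider a first-order auto-regressive (AR[1]) process $X_t\in\R^n$ with coefficient $\alpha$. Jinan, Parag and Tyagi~\cite{JPT} studied how to track it over one link of fixed rate, and asked whether updates should be fast and coarse or slow and precise. They showed that, as $n\to\infty$, it is optimal to quantize the receiver's error in every slot. This \emph{successive update} scheme is possible because the sender knows, when it forms a packet, exactly what the receiver will know when the packet arrives.

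Overtaking removes this knowledge in two ways. A slow packet will be read together with packets that have not yet been formed. A fast packet will be read first without the packets it has overtaken, and later with them. Tracking thus becomes a multiterminal source coding problem, with an encoder for every packet and a decoder for every slot.

We solve this problem, for large $n$, for the Gauss--Markov process with i.i.d.\ components of unit variance and for every schedule known in advance. Suppose that packet $i$ is formed from the process up to time $u_i$ and carries $nR_i$ nats, and let $A_t$ be the set of packets received by time $t$. Then mean square errors $1-\delta_t$ per dimension are achievable if and only if there are nonnegative, nondecreasing functions $z_i$ on $[0,\alpha^{2u_i})$ with
\[
\frac{d}{d\gamma}\sum_{i\in S}z_i\ \ge\ \Big(\sum_{i\in S}z_i\Big)^2\ \text{ for every set $S$},\qquad
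\int z_i\,d\gamma\le 2R_i,\qquad
\delta_t\le\alpha^{2t}\sum_{i\in A_t}z_i(0).
\]
The optimal solutions sort the packets. As $\gamma$ increases, the order of arrival is turned into the order of sending by swaps of neighbours. Each swap gives one prediction step in the code and one inequality in the converse, and the step is chosen to make the inequality tight.

In-order delivery is the subject of sequential source coding~\cite{VB,TSM,MI}. For Gauss--Markov processes, Khina, Kostina, Khisti and Hassibi~\cite{KKKH} gave the region explicitly and showed that greedy quantization is optimal at all times at once. The paper~\cite{JPT} added sampling, transmission delay and universality.

Less is known when a decoder holds a later packet without an earlier one. The closest work is that of Song, Chen, Wang and Liu~\cite{SCWL}, whose decoders hold either all the packets so far or only the last one. They characterize certain supporting hyperplanes of the rate region, and our problem with two packets is an instance of their model. If the earlier of the two packets has infinite rate, one obtains Kaspi's problem~\cite{Kaspi}. Its Gaussian case was solved in~\cite{PDT} and was used in~\cite{KKKH} to design a scheme for delayed acknowledgments. Binning and hybrids of prediction and binning were studied for burst erasures in~\cite{EKT,EKC}, and~\cite{KH} finds the sum rate for tracking with several noisy observers. Paths with different delays have been considered for the age of information~\cite{Kam}, for scheduling in remote estimation~\cite{DSB}, and in models of sensorimotor control~\cite{Nakahira}. We know of no exact rate--distortion region for a general pattern of overtaking.

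Our tools come from multiterminal source coding. The code uses the binning of Wyner and Ziv~\cite{WZ} and the correlated quantization errors of multiple description coding~\cite{Ozarow,EGC}. The converse uses Ozarow's idea of conditioning on a noisy copy of the source~\cite{Ozarow}. Chains of such copies appear in~\cite{TMD,Chen}, and~\cite{SCWL} matches its bounds by a saddle point argument. In our problem the noisy copies are the future values of the process. The new ingredient is an optimal control problem whose solution decides which inequality to use at which future time, and which also produces the matching code.

Our contributions are the following. We establish the region above, with a converse for every $n$ and with codes that are universal over AR[1] processes whose innovations have concentrated norms. We show that the property found in~\cite{KKKH}, that one code is best at all times, holds exactly when no packet is overtaken. An example shows that, with overtaking, starting as the successive update scheme does can cost an unbounded factor in the error. Finally, for parallel links with a sample in every slot, we give a formula for the best long-run accuracy that is correct to within a factor $\alpha$. In the limit of short slots it shows that, whenever a fast link and a slow link are equally good uses of a budget, it is strictly better to divide the budget between them.

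Section~\ref{sec:setup} sets up the problem and Section~\ref{sec:scheme} describes the scheme. The results are stated in Section~\ref{sec:results}. We optimize the scheme in Section~\ref{sec:analysis}, prove achievability in Section~\ref{sec:ach}, and prove the converse in Section~\ref{sec:conv}. Section~\ref{sec:eval} evaluates the region, and Section~\ref{sec:disc} discusses what remains open.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem Formulation}\label{sec:setup}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Logarithms are natural and rates are in nats. We write $[N]=\{1,\dots,N\}$ and $S+i=S\cup\{i\}$. A dot denotes a derivative.

\subsection{Observed random process}
Fix $\alpha\in(0,1)$ and a horizon $T$. Let $X_0=\xi_0$ and
\[
X_t=\alpha X_{t-1}+\xi_t,\qquad 1\le t<T,
\]
where the $\xi_t\in\R^n$ are independent with zero mean, $\Cov(\xi_0)=I_n$, and $\Cov(\xi_t)=(1-\alpha^2)I_n$ for $t\ge1$. If the $\xi_t$ are Gaussian, we call $X$ the \emph{Gauss--Markov process}.

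Fix a sequence $\zeta_n\to0$ with $\zeta_n\ge2/n$. We denote by $\mathbb X_n$ the class of processes as above with $\Var(\|\xi_t\|^2/n)\le\zeta_n$ for all $t$. It contains the Gauss--Markov process. This condition is stronger than the fourth moment bound assumed in~\cite{JPT}.

\subsection{Communication channel}
A \emph{schedule} consists of $N$ packets. Packet $i$ has a \emph{time stamp} $u_i$ and an \emph{arrival time} $v_i$, which are integers with $0\le u_i\le v_i<T$. We number the packets so that $u_1\le\dots\le u_N$. They are delivered without error, and both terminals know the schedule in advance. We put
\[
A_t=\{i:v_i\le t\},\qquad \gamma_i=\alpha^{2u_i},\qquad \gamma_S=\min_{i\in S}\gamma_i,\qquad\gamma_\emptyset=1 .
\]
Packet $j$ \emph{overtakes} packet $i$ if $u_i<u_j$ and $v_j<v_i$.

The time stamp is the time of the latest sample on which a packet may depend. So the model covers arbitrary sampling times, time-varying rates, and any number of parallel links.

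\subsection{Encoder and decoder description}
In a \emph{tracking code} of rates $R=(R_1,\dots,R_N)$, packet $i$ is a function $C_i$ of $X_{u_1},\dots,X_{u_i}$ that takes at most $e^{nR_i}$ values. At time $t$ the receiver forms an estimate $\hat X_t$ from $C_{A_t}=(C_i:i\in A_t)$. As in~\cite{JPT}, the terminals may share randomness that is independent of the process.

\subsection{Performance metrics}
The \emph{accuracy} of a code at time $t$ is
\[
\delta_t=1-\tfrac1n\E\|X_t-\hat X_t\|^2 .
\]
\begin{defn}[Achievable pairs]
A pair $(R,\delta)\in\R_+^N\times\R^T$ is \emph{achievable} if, for every $\eps>0$ and all large $n$, there is one code of rates $R_i+\eps$ whose accuracy is at least $\delta_t-\eps$ for every $t$ and every $X\in\mathbb X_n$.
\end{defn}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Binned Update Scheme}\label{sec:scheme}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
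We change the successive update scheme in two ways. The sender subtracts from the current sample a freely chosen linear combination of its earlier codewords, in place of the best prediction. It also sends only a hash of each codeword, which the receiver resolves using the packets that arrived first.

\subsection{Encoder structure: A scalar model}
Let $(\sX_t)$ be the Gauss--Markov process with $n=1$, and let $\sN_1,\dots,\sN_N$ be standard Gaussian variables, independent of each other and of $\sX$.

\begin{defn}[Test channel]
A \emph{test channel} consists of a set of \emph{active} packets, a \emph{decoding order} on them along which $v_i$ is nondecreasing, and variables
\begin{equation}\label{e:test}
\sY_i=g_i\sX_{u_i}+\sum_{j<i}a_{ij}\sY_j+\sN_i,\qquad g_i>0,
\end{equation}
indexed by the active packets. Let $\Pi_i$ be the set of packets before $i$ in the decoding order. The \emph{operating point} of the test channel is
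\begin{equation}\label{e:point}
R_i=\tfrac12\log\Var(\sY_i\mid\sY_{\Pi_i}),\qquad \delta_t=1-\Var(\sX_t\mid\sY_{A_t}),
\end{equation}
where inactive packets have $R_i=0$ and are left out of $\sY_{A_t}$. We consider only test channels for which all $R_i\ge0$.
\end{defn}

The successive update scheme corresponds to
\begin{equation}\label{e:su}
\sY_i=g_i\big(\sX_{u_i}-\E[\sX_{u_i}\mid\sY_1,\dots,\sY_{i-1}]\big)+\sN_i .
\end{equation}
In this case the $\sY_i$ are independent and hashing saves nothing.

\subsection{Description of the binned update scheme}
Call a tuple of vectors in $\R^n$ \emph{$\eps$-typical} if all its inner products, divided by $n$, are within $\eps$ of the covariances of the corresponding scalar variables. Each active packet $i$ has a shared random codebook, with entries drawn independently from the law of $\sY_i$. Each codeword has an independent, uniformly distributed label. The sizes and the tolerances $\eps_i\le\eps$ are fixed in Section~\ref{sec:ach}.

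\medskip\noindent\textbf{The encoder.} For each active $i$, in increasing order:
\begin{enumerate}
\item Let $y_i$ be the first word of codebook $i$ that is $\eps_i$-typical together with the samples $X_{u_1},\dots,X_{u_i}$ and the words $y_j$, $j<i$. If there is none, put $y_i=0$ and use an arbitrary label.
\item Send the label of $y_i$ as packet $i$.
\end{enumerate}

\noindent\textbf{The decoder.} At time $t$:
\begin{enumerate}
\item Go through the newly arrived active packets in the decoding order. Let $\hat y_i$ be the unique word with the received label that is $\eps$-typical together with $\hat y_{\Pi_i}$. If there is no such unique word, put $\hat y_i=0$.
\item Form $\hat X_t$ by applying the coefficients of $\E[\sX_t\mid\sY_{A_t}]$ to $\hat y_{A_t}$.
\end{enumerate}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main Results}\label{sec:results}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
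We first characterize the achievable pairs for every schedule. We then determine when the successive update scheme remains optimal, and evaluate the answer for parallel links.

\subsection{Characterization of the rate--accuracy region}
\begin{defn}[The Riccati region]
The region $\cZ$ consists of the pairs $(R,\delta)$ for which there are nondecreasing functions $z_i:[0,\gamma_i)\to[0,\infty)$ such that, with $z_S=\sum_{i\in S}z_i$,
\begin{align}
z_S(b)-z_S(a)&\ge\int_a^b z_S^2\,d\gamma &&\text{for all } S\subseteq[N] \text{ and } 0\le a<b<\gamma_S,\label{e:Z1}\\
\int_0^{\gamma_i}z_i\,d\gamma&\le2R_i&&\text{for all } i,\label{e:Z2}\\
\delta_t&\le\alpha^{2t}z_{A_t}(0)&&\text{for all } t.\label{e:Z3}
\end{align}
\end{defn}

\begin{thm}[Inner bound: The achievability]\label{t:ach}
For every schedule, every pair in $\cZ$ is achievable. It suffices to rotate the process at random, split its coordinates into blocks, and use a binned update scheme on each block.
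\end{thm}

\begin{thm}[Outer bound: The converse]\label{t:conv}
For every schedule and every $n$, the rates and accuracies of any tracking code for the Gauss--Markov process lie in $\cZ$. This holds even if packet $i$ may depend on all of $X_0,\dots,X_{u_i}$.
\end{thm}

We will see that $\cZ$ is closed and convex. Thus $\cZ$ is exactly the set of achievable pairs, and the Gauss--Markov process is asymptotically the hardest process in $\mathbb X_n$ for every schedule.

\subsection{When is the successive update scheme optimal?}
Put
\begin{equation}\label{e:age}
\bar\delta_t=\sum_{i\in A_t}\alpha^{2(t-u_i)}\,(1-e^{-2R_i})\prod_{j\in A_t,\ j>i}e^{-2R_j}.
\end{equation}
This would be the accuracy if packet $i$ carried the exact sample $X_{u_i}$ but were lost, independently of the others, with probability $e^{-2R_i}$. It is therefore a function of the age of information in a system with erasures.

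\begin{thm}[The cost of overtaking]\label{t:fifo}
Fix a schedule and rates $R_i>0$.
\begin{enumerate}
\item[(a)] For each $t$, the largest achievable value of $\delta_t$ is $\bar\delta_t$.
\item[(b)] If no packet is overtaken, the successive update scheme attains $\bar\delta_t$ for all $t$ at once.
\item[(c)] If packet $j$ overtakes packet $i$, no achievable pair with these rates has $\delta_t=\bar\delta_t$ at both $t=v_j$ and $t=v_i$.
\end{enumerate}
\end{thm}
Parts (a) and (b) are essentially known~\cite{KKKH,JPT}. Part (c) shows that (b) extends to no other schedule.

\begin{exmp}[One link]
The model of~\cite{JPT} with sampling period $s$ has $u_i=s\lfloor(i-1)/s\rfloor$, $v_i=i$ and $R_i=R$. No packet is overtaken. As $T\to\infty$, the time average of~\eqref{e:age} tends to
\[
\frac{\alpha^2(1-e^{-2R})}{1-\alpha^2e^{-2R}}\cdot\frac{1-\alpha^{2s}}{s(1-\alpha^2)},
\]
which is the optimal accuracy found there.
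\end{exmp}

\begin{exmp}[Two packets]
Let $(u_1,v_1)=(0,3)$ and $(u_2,v_2)=(1,2)$, let both rates be $R$, and put $\varrho=e^{-2R}$. Take the test channel with $a_{21}=0$ and $\Var(\sY_2)=\Var(\sY_1\mid\sY_2)=1/\varrho$. It attains $\bar\delta_2$, and its error $1-\delta_3$ tends to $\varrho^2$ as $\alpha\to1$.

Now consider codes for the Gauss--Markov process that also attain $\bar\delta_2$, but whose first packet is an ideal quantization of $X_0$, as in the successive update scheme. Their packets are two descriptions of $X_1$ with individual errors $1-\alpha^2(1-\varrho)$ and $\varrho$. When both individual errors tend to their minimum $\varrho$, Ozarow's theorem~\cite{Ozarow} bounds the joint error below by $\varrho/(2-\varrho)-o(1)$. So, as $\alpha\to1$, these codes lose a factor of at least $e^{2R}/2$ at time $3$.
\end{exmp}

\subsection{Parallel links: Fast, slow, or both?}
Suppose that the process is sampled in every slot and that there are $K$ links. In each slot $j\ge0$, link $k$ accepts a packet of rate $R_k>0$ with time stamp $j$, and delivers it at time $j+d_k$. Packets that would arrive after time $T-1$ are omitted. Let $\delta^T$ be the largest achievable value of $\frac1T\sum_t\delta_t$, and put
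\[
\beta=\log(1/\alpha^2),\qquad r_k=2R_k/\beta .
\]
For $\mu\in(0,\infty)^K$ and $c\in[0,\infty)^K$, let $p(x)\ge0$ be the solution of
\begin{equation}\label{e:p}
p(x)+p(x)^2=\sum_{k=1}^K\frac{c_k}{\mu_k+x},\qquad x\ge0,
\end{equation}
and define
\begin{equation}\label{e:Delta}
\Psi(\mu)=\max_{c\ge0}\Big\{\sum_kc_k\log\frac{\alpha^{2d_k}}{\mu_k}-\int_0^\infty p(x)^2dx\Big\},\qquad
\Delta(r)=\inf_{\mu>0}\Big\{\sum_k\mu_kr_k+\Psi(\mu)\Big\}.
\end{equation}

\begin{thm}[Accuracy over parallel links]\label{t:links}
For any number of links, with any positive rates and any integer delays $d_k\ge0$,
\[
\Delta(r)\ \le\ \liminf_{T\to\infty}\delta^T\ \le\ \limsup_{T\to\infty}\delta^T\ \le\ \Delta(r)/\alpha .
\]
\end{thm}

If an Ornstein--Uhlenbeck process is sent over fixed links and the slots are made shorter, then $\alpha\to1$ while $r_k$ and $\alpha^{2d_k}$ stay fixed. So $\Delta(r)$ is the exact optimal accuracy in this limit. For link $k$ alone it equals $\Delta_k=\alpha^{2d_k}r_k/(1+r_k)$.

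\begin{cor}[Using both links]\label{c:both}
Let $K=2$, $d_1\ne d_2$, $r_1,r_2>0$ and $0<\eta<1$. Then
\[
\Delta\big(\eta r_1,(1-\eta)r_2\big)>\eta\Delta_1+(1-\eta)\Delta_2 .
\]
\end{cor}

The right side is what one gets by assigning a fraction $\eta$ of the coordinates to the first link and the rest to the second. Suppose that a budget buys a fast link of rate $r_1$, or a slow link of rate $r_2$, or any mixture in proportion. If the two pure choices tie, then in the limit of short slots every proper mixture beats both.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Analysis of the Binned Update Scheme}\label{sec:analysis}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Fix \emph{weights} $\omega_t>0$ and pairwise distinct \emph{prices} $\mu_i>0$. We construct a test channel that will turn out to maximize $\sum_t\omega_t\delta_t-2\sum_i\mu_iR_i$. Put
\[
\kappa(t)=\sum_{t\le t'<T}\omega_{t'}\alpha^{2t'},\qquad\kappa_i=\kappa(v_i),
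\]
so that $\kappa_i>\kappa_j$ exactly when $v_i<v_j$. Packet $i$ is \emph{live} at $\gamma$ if $\gamma<\gamma_i$. In an expression evaluated at $\gamma$, sums over packets run over the live ones.

\begin{lem}[The sorting flow]\label{l:flow}
There are Lipschitz functions $z_i\ge0$ and $C^1$ functions $\lambda_i$ on $[0,\gamma_i]$ with the following properties.
\begin{enumerate}
\item[(i)] We have $\lambda_i(\gamma_i)=0$. On $[0,\gamma_i)$, we have $\lambda_i>0$ and
\begin{equation}\label{e:lam}
-\dot\lambda_i=\mu_i+2\sum_jz_j\min(\lambda_i,\lambda_j).
\end{equation}
\item[(ii)] For $i\ne j$, the difference $\lambda_i-\lambda_j$ has at most one zero in $[0,\gamma_{\{i,j\}})$, and its derivative there is $\mu_j-\mu_i$.
\item[(iii)] Except at finitely many points,
\begin{equation}\label{e:z}
\dot z_i=z_i\Big(z_i+2\sum_{j:\lambda_j>\lambda_i}z_j\Big).
\end{equation}
\item[(iv)] Either $z_i>0$ throughout and $\lambda_i(0)=\kappa_i$, or $z_i\equiv0$ and $\lambda_i(0)\ge\kappa_i$.
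\end{enumerate}
\end{lem}

\begin{IEEEproof}
A \emph{control} is a family of measurable functions $w_{ij}$ with values in $[0,1]$ and $w_{ij}+w_{ji}=1$. In particular $w_{ii}=\frac12$. Consider the system
\[
\dot z_i=2z_i\sum_jw_{ij}z_j\quad\text{on }[0,\gamma_i].
\]
We minimize the cost $\sum_i\mu_i\int z_i-\sum_i\kappa_iz_i(0)$ over the controls and the initial values $z(0)\ge0$ for which the solution is bounded.

The minimum is attained. Indeed, $z=0$ has cost $0$, and $\dot z_i\ge z_i^2$ forces $z_i(0)\le1/\gamma_i$. So solutions of nonpositive cost have $\sum_i\int z_i\le M_0$ for a constant $M_0$. Since $\dot z_i\le2z_i\sum_jz_j$, they satisfy $z_i\le e^{2M_0}/\gamma_i$ and are uniformly Lipschitz. A minimizing sequence therefore has a subsequence along which $z$ converges uniformly and $w$ converges weak-$*$. The integrated form of the system passes to the limit.

Take a minimizer, and let $\lambda$ solve the adjoint system
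\begin{equation}\label{e:adj}
-\dot\lambda_i=\mu_i+2\sum_jz_j(w_{ij}\lambda_i+w_{ji}\lambda_j),\qquad\lambda_i(\gamma_i)=0 .
\end{equation}
This system is linear with nonnegative coefficients and positive forcing, so $\lambda_i>0$ on $[0,\gamma_i)$. Move $(z(0),w)$ along the segment towards any other initial value and control $(z'(0),w')$. The solution stays bounded near the start of the segment. Let $\tilde z$ be its derivative along the segment. Integrating $\frac{d}{d\gamma}\sum_i\lambda_i\tilde z_i$ shows that the derivative of the cost is
\[
\sum_i(\lambda_i(0)-\kappa_i)\big(z_i'(0)-z_i(0)\big)+2\int\sum_{i<j}(\lambda_i-\lambda_j)z_iz_j\,(w'_{ij}-w_{ij})\,d\gamma .
\]
This is nonnegative for all $(z'(0),w')$. Hence $\lambda_i(0)\ge\kappa_i$, with equality if $z_i(0)>0$. Also $w_{ij}=1$ almost everywhere on the set where $z_iz_j>0$ and $\lambda_i<\lambda_j$.

Each $z_i$ is either positive throughout or identically zero. In the first case, \eqref{e:adj} now reduces to~\eqref{e:lam}. In the second case the entries $w_{ij},w_{ji}$ affect neither $z$ nor the other $\lambda_j$. We then let $\lambda_i$ solve the scalar equation~\eqref{e:lam} with $\lambda_i(\gamma_i)=0$, and reset $w_{ij}=1-w_{ji}=\mathbf 1\{\lambda_i<\lambda_j\}$ for all $j$ with $z_j>0$. This gives another minimizer, whose adjoint satisfies~\eqref{e:lam} for every $i$. The previous paragraph applies to it and gives (iv).

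The right side of~\eqref{e:lam} is continuous, because the term of packet $j$ tends to zero at $\gamma_j$. This proves (i). By~\eqref{e:lam}, the function $\lambda_i-\lambda_j$ has the same nonzero derivative $\mu_j-\mu_i$ at each of its zeros, so it has at most one. This proves (ii), and (iii) follows from the form of $w$.
\end{IEEEproof}

Say that $j$ \emph{precedes} $i$ at $\gamma$ if both are live and $\lambda_j(\gamma)>\lambda_i(\gamma)$. Let $\Pi_i(\gamma)$ be the set of such $j$. The \emph{breakpoints} are the $\gamma_i$ and the zeros in (ii). Between breakpoints, precedence is a fixed total order on the live packets, and we call its initial segments \emph{prefixes}. Summing~\eqref{e:z} over $S$ gives
\begin{equation}\label{e:prefix}
\dot z_S\ge z_S^2\ \text{ for every set $S$ of live packets, with equality if $S$ is a prefix.}
\end{equation}
By (i) and (ii), the order changes in two ways as $\gamma$ increases through a breakpoint $b>0$.
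\begin{itemize}
\item The packets with $\gamma_i=b$ occupy the last places just before $b$, and they leave.
\item Each group of remaining packets with a common value of $\lambda_i(b)$ is reversed, from decreasing to increasing order of price.
\end{itemize}
We carry out each reversal by \emph{swaps} of neighbours, one for each pair in the group. As $\gamma$ increases, every swap moves the more expensive packet behind the cheaper one. No pair is ever swapped twice.

Define the pair $(R^*,\delta^*)$ and its value by
\begin{equation}\label{e:star}
R_i^*=\frac12\int_0^{\gamma_i}z_i,\qquad\delta_t^*=\alpha^{2t}z_{A_t}(0),\qquad
V(\omega,\mu)=\sum_t\omega_t\delta_t^*-2\sum_i\mu_iR_i^* .
\end{equation}
Let $\Gamma=\sum_{i,j}z_iz_j\min(\lambda_i,\lambda_j)$. By~\eqref{e:lam} and~\eqref{e:z}, the continuous function $\sum_i\lambda_iz_i$ has derivative $-\sum_i\mu_iz_i-\Gamma$. It vanishes at $\gamma_1$. By (iv), its value at $0$ is $\sum_i\kappa_iz_i(0)=\sum_t\omega_t\delta_t^*$. Therefore
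\begin{equation}\label{e:V}
V(\omega,\mu)=\int_0^{\gamma_1}\Gamma\,d\gamma .
\end{equation}

Next we run the flow backwards to build the test channel.

\begin{lem}[From the flow to a test channel]\label{l:test}
The pair $(R^*,\delta^*)$ is the operating point of a test channel.
\end{lem}

\begin{IEEEproof}
Declare the packets with $z_i>0$ active and discard the others. Renumber packets with equal time stamps so that $\Pi_i(\gamma)=[i-1]$ for $\gamma$ just below $\gamma_i$. Write $\sX_t=\alpha^t\sW(\alpha^{-2t})$, where $\sW$ is a standard Brownian motion.

For variables of the form~\eqref{e:test}, let $\Sigma$ be the covariance matrix of $\sY$. Let $\nu_i=\Cov(\sY_i,\sW(\tau))$, which is the same for all $\tau\ge1/\gamma_i$. For $0<\gamma\le\gamma_S$, the conditional covariance matrix of $\sY_S$ given $\sW(1/\gamma)$ is positive definite, with determinant
\[
\ell_S(\gamma)=\det(\Sigma_S-\gamma\nu_S\nu_S^{\mathsf T})=(1-\gamma\theta_S)\det\Sigma_S,\qquad\theta_S=\nu_S^{\mathsf T}\Sigma_S^{-1}\nu_S .
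\]
We take $\ell_\emptyset=1$. With $\tau=1/\gamma$, put
\begin{equation}\label{e:mG}
m_S=-\frac{d}{d\gamma}\log\ell_S=\frac{\theta_S}{1-\gamma\theta_S}=\frac{\tau^2}{\Var(\sW(\tau)\mid\sY_S)}-\tau ,
\end{equation}
so that $\dot m_S=m_S^2$. Put also
\[
e_i(\gamma)=\log\ell_{\Pi_i(\gamma)+i}(\gamma)-\log\ell_{\Pi_i(\gamma)}(\gamma)=\log\Var\big(\sY_i\mid\sY_{\Pi_i(\gamma)},\sW(1/\gamma)\big).
\]

Start with $\sY_i=g_i\sX_{u_i}+\sN_i$, where $g_i^2=\gamma_iz_i(\gamma_i)$, and let $\gamma$ decrease from $\gamma_1$ to $0$. At each breakpoint we first undo its swaps, and then append the packets that become live. We modify the $\sY_i$ on the way so that two properties hold on the range already covered: $m_S=z_S$ for every prefix $S$, and each $e_i$ is continuous with $e_i(\gamma_i-)=0$.

\emph{Between breakpoints.} For a prefix $S$, both $m_S$ and $z_S$ solve $\dot m=m^2$, so they remain equal.

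\emph{Appending packet $i$ at $\gamma_i$.} The variable $\sY_i$ has not yet been modified. Observing it in addition to $\sY_{[i-1]}$ raises the reciprocal of the conditional variance of $\sW(1/\gamma_i)$ by $g_i^2\gamma_i$. By~\eqref{e:mG},
\[
m_{[i]}(\gamma_i)=m_{[i-1]}(\gamma_i)+g_i^2/\gamma_i=z_{[i]}(\gamma_i).
\]
Moreover $e_i(\gamma_i-)=\log\Var(\sN_i)=0$.

\emph{Undoing a swap at $b>0$.} Suppose that $i$ stands immediately before $j$, that $S$ is the set of packets before both, and that $j$ is to move in front of $i$. The pair is swapped only once. So $i$ has stood before $j$ ever since $j$ was appended, and $i<j$. Replace $\sY_j$ by $\sY_j-a\sY_i$, with $a$ chosen so that
\[
\sY_i\text{ and the new }\sY_j\text{ are independent given }\big(\sY_S,\sW(1/b)\big).
\]
Leave the other random variables as they are. This preserves the form~\eqref{e:test}. Every prefix met so far that contains $j$ also contains $i$. Its function $\ell$ is therefore unchanged, and so is everything established so far.

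The only new prefix is $S+j$. Consider
\[
\log\ell_{S+i}+\log\ell_{S+j}-\log\ell_S-\log\ell_{S+i+j}=2I\big(\sY_i;\sY_j\mid\sY_S,\sW(1/\gamma)\big).
\]
This function vanishes at $b$, so $e_i$ and $e_j$ do not jump. It is nonnegative on both sides of $b$, so its derivative vanishes at $b$ as well. Hence, at $b$,
\[
m_{S+j}=m_S+m_{S+i+j}-m_{S+i}=z_{S+j}.
\]

At the end, take the order at $\gamma=0+$ as the decoding order. Since $\lambda_i(0)=\kappa_i$, arrival times are nondecreasing along it, and the active packets of $A_t$ form a prefix. The accuracy in~\eqref{e:point} is thus $\alpha^{2t}\theta_{A_t}=\alpha^{2t}z_{A_t}(0)$. Finally, $\dot e_i=-z_i$ between breakpoints, so $\log\Var(\sY_i\mid\sY_{\Pi_i})=e_i(0+)=\int z_i$.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Asymptotic Achievability Using Random Codes}\label{sec:ach}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
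The next lemma is a standard covering and binning argument. We include it to show that only the inner products of the process matter.

\begin{lem}\label{l:code}
Every convex combination of operating points of test channels is achievable.
\end{lem}

\begin{IEEEproof}
Consider first one test channel. Its variables $(\sX,\sY)$ have a nonsingular covariance matrix. Let $\sV$ be a tuple of them not containing $\sY_i$, let $v$ be a fixed tuple of vectors, and let $y$ be a random word of codebook $i$. There is $M\ge1$, depending only on the test channel, such that for $0<\eps<1$ and all large $n$,
\begin{align}
\Pr\{(v,y)\text{ is $\eps$-typical}\}&\le e^{-n(I(\sV;\sY_i)-M\eps)},\label{e:pack}\\
\Pr\{(v,y)\text{ is $\eps$-typical}\}&\ge\tfrac12e^{-n(I(\sV;\sY_i)+M\eps)}\quad\text{if $v$ is $(\eps/M)$-typical}.\label{e:cover}
\end{align}
To see this, compare the law of $y$ with the law obtained by passing $v$ through the channel $P_{\sY_i|\sV}$. The log-likelihood ratio, divided by $n$, is an affine function of the normalized inner products, and it equals $I(\sV;\sY_i)$ at the covariances. This gives~\eqref{e:pack}. Under the second law, $(v,y)$ is $\eps$-typical with probability tending to one, uniformly over $(\eps/M)$-typical $v$. This gives~\eqref{e:cover}.

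Let $\sV_i$ consist of the distinct samples $\sX_{u_j}$, $j\le i$, and the $\sY_j$, $j<i$. Put $I_i=I(\sV_i;\sY_i)=\frac12\log\Var(\sY_i)$. Then $I_i>0$ and $R_i=I_i-I(\sY_i;\sY_{\Pi_i})$. For small $\eps$, give codebook $i$ exactly $\lceil e^{n(I_i+2M\eps)}\rceil$ words and $\lceil e^{n(R_i+4M\eps)}\rceil$ labels, and put $\eps_i=\eps(2M)^{i-N}$. All the estimates below are uniform over $\mathbb X_n$.

\emph{Encoding.} Each $\|\xi_t\|^2/n$ converges in probability to its mean. The normalized inner product of $\xi_t$ with an earlier innovation, or with a word $y_j$ with $u_j<t$, has mean zero and variance $O(1/n)$. So the normalized inner products of the $X_t$ converge to their nominal values, and for $t\ge u_j$,
\begin{equation}\label{e:future}
\tfrac1n\langle X_t,y_j\rangle-\alpha^{t-u_j}\tfrac1n\langle X_{u_j},y_j\rangle\to0\quad\text{in probability}.
\end{equation}
The covariances of the scalar model obey the same relation. Hence, up to an event of vanishing probability, success of the steps before $i$ implies that the tuple seen at step $i$ is $(\eps_i/M)$-typical. By~\eqref{e:cover}, step $i$ then fails with probability at most $\exp(-\frac12e^{nM\eps})$.

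\emph{Decoding.} If encoding succeeds, then $y_i$ is $\eps$-typical with $y_{\Pi_i}$. Condition on the process, on the other codebooks, and on the position and value of $y_i$ in its codebook. This determines all the chosen words. Any other word of codebook $i$ either has its original law, or is conditioned on failing the encoder's test. By~\eqref{e:pack}, the latter event has probability at least $\frac12$. The labels are independent of all this. So the expected number of wrong words with the right label that are $\eps$-typical with $y_{\Pi_i}$ is at most
\[
4\,e^{n(I_i+2M\eps)}\,e^{-n(I(\sY_i;\sY_{\Pi_i})-M\eps)}\,e^{-n(R_i+4M\eps)}=4e^{-nM\eps}.
\]
By induction along the decoding order, all words are recovered with probability tending to one.

\emph{Accuracy.} By typicality and~\eqref{e:future}, $\|X_t-\hat X_t\|^2/n\le1-\delta_t+O(\eps)$ with probability tending to one. The remaining event contributes $o(1)$, because $\|\hat X_t\|^2/n$ is bounded and $\|X_t\|^2/n$ is bounded in $L^2$.

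For a convex combination, apply a shared uniformly random rotation and split the coordinates into blocks in the given proportions. Given the rotation, the innovations of a block are independent and have the required means and covariances. Their normalized squared norms are bounded in $L^2$. They also converge in probability, since the fraction of $\|\xi_t\|^2$ that falls in a block is a beta variable with variance $O(1/n)$. The argument above used nothing else, so it applies to each block.
\end{IEEEproof}

Let $\cC$ be the smallest closed convex set that contains the pairs $(R^*,\delta^*)$ for all weights and prices, and that is stable under increasing $R$ and decreasing $\delta$. Let $\cH$ be the set of pairs that satisfy
\begin{equation}\label{e:H}
\sum_t\omega_t\delta_t-2\sum_i\mu_iR_i\le V(\omega,\mu)
\end{equation}
for all positive weights and all distinct positive prices.

\begin{lem}\label{l:sep}
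The region $\cZ$ is closed and convex, and $\cH\subseteq\cC\subseteq\cZ$.
\end{lem}

\begin{IEEEproof}
Convexity of $\cZ$ follows from that of the square. By~\eqref{e:Z2} and monotonicity, $z_i(\gamma)\le2R_i/(\gamma_i-\gamma)$. So, for a convergent sequence in $\cZ$, Helly's theorem gives a subsequence along which each $z_i$ converges at every point. The constraints pass to the limit by bounded convergence and Fatou's lemma. Hence $\cZ$ is closed. It contains each $(R^*,\delta^*)$ by~\eqref{e:prefix}, and so it contains $\cC$.

A pair outside $\cC$ is strictly separated from $\cC$ by a functional $\omega\cdot\delta-2\mu\cdot R$ with $\omega,\mu\ge0$. On $\cC$ we have $\delta_t\le1$ by Lemma~\ref{l:test}, and $R\ge0$. The separation therefore survives a small increase of $\omega$ and $\mu$, which makes the weights positive and the prices distinct and positive. The supremum of the functional over $\cC$ is then at least $V(\omega,\mu)$, so the pair violates~\eqref{e:H}.
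\end{IEEEproof}

\emph{Proof of Theorem~\ref{t:ach}:}
The set of achievable pairs is closed, and is stable under increasing $R$ and decreasing $\delta$. By Lemmas~\ref{l:test} and~\ref{l:code} it contains $\cC$, and hence $\cH$. Lemma~\ref{l:dual} below shows that $\cZ\subseteq\cH$.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Converse Bound: Proof of Theorem~\ref{t:conv}}\label{sec:conv}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We study the entropy of a set of packets given a future value of the process. The next definition lists the properties that we need.

\begin{defn}[Profile]
A \emph{profile} for $(R,\delta)$ is a family of functions $h_S:[0,\gamma_S]\to[0,\infty)$ and $m_S:[0,\gamma_S)\to[0,\infty)$, indexed by $S\subseteq[N]$ and equal to zero for $S=\emptyset$, such that:
\begin{enumerate}
\item[(P1)] for each $\gamma$, the map $S\mapsto h_S(\gamma)$ is nondecreasing and submodular on the sets with $\gamma_S\ge\gamma$;
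\item[(P2)] $h_S(a)-h_S(b)=\int_a^bm_S$ for $a<b\le\gamma_S$, and $m_S(b)-m_S(a)\ge\int_a^bm_S^2$ for $a<b<\gamma_S$;
\item[(P3)] $h_{\{i\}}(0)\le2R_i$ for all $i$, and $\alpha^{2t}m_S(0)\ge\delta_t$ whenever $S\supseteq A_t$.
\end{enumerate}
\end{defn}

Unlike $z_S$, the function $m_S$ need not be additive in $S$. The next lemma shows that this freedom gives no advantage.

\begin{lem}\label{l:dual}
Every pair that has a profile lies in $\cH$. In particular, $\cZ\subseteq\cH$.
\end{lem}

\begin{IEEEproof}
A pair in $\cZ$ has the profile $h_S(\gamma)=\sum_{i\in S}\int_\gamma^{\gamma_i}z_i$, $m_S=z_S$. So it suffices to prove the first claim. Fix weights and prices. From now on $z$ and $\lambda$ denote the flow of Lemma~\ref{l:flow}, and $(h,m)$ is an arbitrary profile. Between breakpoints, and for live $i$, put
\[
e_i=h_{\Pi_i(\gamma)+i}-h_{\Pi_i(\gamma)},\qquad f_i=m_{\Pi_i(\gamma)+i}-m_{\Pi_i(\gamma)} .
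\]

\emph{Step 1: The rates.} Let $E=\sum_i\mu_ie_i$. Submodularity and (P3) give $E(0+)\le2\sum_i\mu_iR_i$. Between breakpoints, $E$ is absolutely continuous with $\dot E=-\sum_i\mu_if_i$.

We claim that $E$ can only jump downwards. Packets that leave at a breakpoint stand last. Removing them deletes nonnegative terms and does not change the others. In a swap, a packet $i$ moves behind a cheaper neighbour $j$. If $S$ is the set of packets before both, then $E$ changes by
\[
-(\mu_i-\mu_j)\,\big(h_{S+i}+h_{S+j}-h_S-h_{S+i+j}\big)\le0 .
\]
This proves the claim. Since $E\ge0$, we obtain
\begin{equation}\label{e:step1}
\int_0^{\gamma_1}\sum_i\mu_if_i\,d\gamma\le2\sum_i\mu_iR_i .
\end{equation}

\emph{Step 2: The Riccati inequality.} Let $S(x,\gamma)$ be the set of live packets with $\lambda_i(\gamma)>x$, and put
\[
\Lambda(\gamma)=\int_0^\infty m_{S(x,\gamma)}(\gamma)\,dx .
\]
On an interval between breakpoints, let the order be $i_1,\dots,i_l$. Put $S_k=\{i_1,\dots,i_k\}$ and $\eta_k=\lambda_{i_k}-\lambda_{i_{k+1}}\ge0$, with $\lambda_{i_{l+1}}=0$. Then $\min(\lambda_i,\lambda_j)$ is the sum of the $\eta_k$ for which $i,j\in S_k$. It follows that
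\[
\Lambda=\sum_k\eta_km_{S_k},\qquad\Gamma=\sum_k\eta_kz_{S_k}^2,
\]
and, by~\eqref{e:lam},
\[
\sum_k\dot\eta_km_{S_k}=\sum_i\dot\lambda_if_i=-\sum_i\mu_if_i-2\sum_k\eta_km_{S_k}z_{S_k}.
\]
By (P2), $dm_S\ge m_S^2\,d\gamma$ as measures. Therefore, on the interval,
\begin{equation}\label{e:square}
d\Lambda\ \ge\ \Big(-\sum_i\mu_if_i-\Gamma+\sum_k\eta_k(m_{S_k}-z_{S_k})^2\Big)d\gamma\ \ge\ -\Big(\sum_i\mu_if_i+\Gamma\Big)d\gamma .
\end{equation}

At a breakpoint $b$ we have $\Lambda(b-)\le\Lambda(b)\le\Lambda(b+)$. Indeed, a set $S_k$ with $\eta_k(b)>0$ is a prefix on both sides of $b$, its coefficient is continuous at $b$, and $m_{S_k}$ is nondecreasing. The remaining terms are nonnegative to the right of $b$. To the left of $b$ they tend to zero, because $\eta_k=O(b-\gamma)$ and $(b-\gamma)m_{S_k}(\gamma)\le\int_\gamma^bm_{S_k}\to0$. In the same way $\Lambda(0)\le\Lambda(0+)$ and $\Lambda(\gamma_1-)=0$. Integrating~\eqref{e:square} and using~\eqref{e:step1} and~\eqref{e:V}, we get
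\[
\Lambda(0)\le2\sum_i\mu_iR_i+V(\omega,\mu).
\]

\emph{Step 3: The accuracies.} Let $\kappa(t+1)<x<\kappa(t)$. Every $i\in A_t$ has $\lambda_i(0)\ge\kappa_i\ge\kappa(t)$, so $S(x,0)\supseteq A_t$. This range of $x$ has length $\omega_t\alpha^{2t}$. By (P3), $\Lambda(0)\ge\sum_t\omega_t\delta_t$, which proves~\eqref{e:H}.
\end{IEEEproof}

It remains to show that codes have profiles. We use the following standard facts~\cite{Costa,DCT,Villani}. Let $U\in\R^n$ have a finite second moment, let $G$ be an independent standard Gaussian vector, and let $\mathcal J(s)$ be the trace of the Fisher information matrix of $U_s=U+\sqrt sG$. Write $\mathsf h$ for differential entropy. For $s>0$,
\begin{equation}\label{e:fisher}
\frac{d}{ds}\mathsf h(U_s)=\frac{\mathcal J(s)}2,\qquad\frac{d}{ds}\mathcal J(s)\le-\frac{\mathcal J(s)^2}{n},\qquad\mathcal J(s)\ge\frac{n^2}{\operatorname{tr}\Cov(U_s)} .
\end{equation}
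These are de Bruijn's identity, Costa's concavity of entropy power in differential form, and the Cram\'er--Rao inequality.

\begin{lem}\label{l:profile}
The rates and accuracies of a deterministic code for the Gauss--Markov process have a profile, even if $C_i$ depends on all of $X_0,\dots,X_{u_i}$.
\end{lem}

\begin{IEEEproof}
Write $X_t=\alpha^tW(\alpha^{-2t})$ for a standard Brownian motion $W$ in $\R^n$. Put $\tau_S=1/\gamma_S$ and
\[
h_S(\gamma)=\tfrac2nH\big(C_S\mid W(1/\gamma)\big),\qquad h_S(0)=\tfrac2nH(C_S).
\]
Then (P1) and the first part of (P3) are basic properties of entropy.

The packets $C_S$ depend on $W$ only up to time $\tau_S$. So $h_S$ is continuous at $0$, because $I(C_S;W(\tau))\le I(W(\tau_S);W(\tau))\to0$ as $\tau\to\infty$. By the Markov property, conditioning $C_S$ on $W(\tau)$ is the same as conditioning on the whole path from $\tau$ onwards, for $\tau\ge\tau_S$. Martingale convergence and continuity of paths then show that $h_S$ is continuous at $\gamma_S$.

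For $\tau>\tau_S$ we have
\[
h_S(1/\tau)=\tfrac2n\big[H(C_S)+\mathsf h(W(\tau)\mid C_S)\big]-\log(2\pi e\tau).
\]
Given $C_S$, the vector $W(\tau)$ is $W(\tau_S)$ plus independent Gaussian noise, so~\eqref{e:fisher} applies. Let $nJ(\tau)$ be its conditional Fisher information, averaged over the finitely many values of $C_S$. Let $\theta_S=\frac1n\E\|\E[W(\tau)\mid C_S]\|^2$, which is the same for all $\tau\ge\tau_S$. By~\eqref{e:fisher} and Jensen's inequality,
\[
dJ/d\tau\le-J^2,\qquad J\ge1/(\tau-\theta_S).
\]
With $\gamma=1/\tau$, the function $m_S=-dh_S/d\gamma$ equals $\tau^2J-\tau$. Hence
\[
m_S\ge\frac{\tau\theta_S}{\tau-\theta_S}\ge\theta_S,\qquad
\frac{dm_S}{d\gamma}=-\tau^2\Big(2\tau J+\tau^2\frac{dJ}{d\tau}-1\Big)\ge\tau^2(\tau J-1)^2=m_S^2 .
\]
Setting $m_S(0)=m_S(0+)$ gives (P2).

Finally, $\theta_S$ is nondecreasing in $S$. Since $u_i\le t$ for $i\in A_t$, we have $\delta_t\le\frac1n\E\|\E[X_t\mid C_{A_t}]\|^2=\alpha^{2t}\theta_{A_t}$. This gives the second part of (P3).
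\end{IEEEproof}

\emph{Proof of Theorem~\ref{t:conv}:}
By Lemmas~\ref{l:profile}, \ref{l:dual} and~\ref{l:sep}, the rates and accuracies of a deterministic code lie in $\cH\subseteq\cZ$. The accuracies of a code with shared randomness are averages of those of deterministic codes, and~\eqref{e:H} is linear in $\delta$.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Evaluating the Region: Proofs of Theorems~\ref{t:fifo} and~\ref{t:links}}\label{sec:eval}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
In this section $z$ denotes any family satisfying~\eqref{e:Z1}--\eqref{e:Z3}. We may assume that $z_i(0)=z_i(0+)$, since raising $z_i(0)$ to this value preserves the constraints.

\subsection{The cost of overtaking}
\emph{Proof of Theorem~\ref{t:fifo}:}
If no packet is overtaken, we can number the packets so that both $u_i$ and $v_i$ are nondecreasing. This does not change~\eqref{e:age}. Use~\eqref{e:su} with $\Var(\sY_i)=e^{2R_i}$. Packet $i$ then multiplies the conditional variance of $\sX_{u_i}$ by $e^{-2R_i}$, which gives the accuracies~\eqref{e:age} and proves (b). For any schedule and a single $t$, the same scheme attains $\bar\delta_t$ if it uses only $A_t$ and decodes at time $t$.

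For the upper bound in (a), relabel the packets of $A_t$ as $1,\dots,l$, in order. On $[0,\gamma_k]$ put
\[
\ell_k(\gamma)=\exp\sum_{i\le k}\int_\gamma^{\gamma_i}z_i,\qquad s_k=\frac{\ell_k(0)-\ell_k(\gamma_k)}{\gamma_k\,\ell_k(0)},
\]
with $\ell_0=1$ and $s_0=0$. By~\eqref{e:Z1}, $z_{[k]}\ell_k=-\dot\ell_k$ is nondecreasing, so $\ell_k$ is concave. Also $\ell_k(\gamma_k)=\ell_{k-1}(\gamma_k)$ and $\ell_k(0)\le e^{2R_k}\ell_{k-1}(0)$. Thus
\begin{equation}\label{e:chord}
1-\gamma_ks_k\ge e^{-2R_k}\frac{\ell_{k-1}(\gamma_k)}{\ell_{k-1}(0)}\ge e^{-2R_k}(1-\gamma_ks_{k-1}),\qquad z_{A_t}(0)\le s_l .
\end{equation}
Iterating gives $\delta_t\le\bar\delta_t$.

Suppose that $\delta_t=\bar\delta_t$. Then equality holds throughout~\eqref{e:chord}. So $\int z_k=2R_k>0$ for every $k$, the function $\ell_l$ is affine, and $\ell_{k-1}$ is affine whenever $\gamma_k<\gamma_{k-1}$. In other words,
\begin{equation}\label{e:tight}
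\dot z_S=z_S^2\ \text{ on }(0,\gamma_S)\quad\text{for every set of the form } S=\{k\in A_t:u_k\le u\}.
\end{equation}
For $i\in A_t$, take $u=u_i$ and subtract~\eqref{e:Z1} for $S\setminus\{i\}$. This gives $dz_i\le2z_Sz_i\,d\gamma$. By monotonicity and Gronwall's inequality, $z_i$ would vanish identically if it vanished anywhere in $(0,\gamma_i)$. Hence $z_i>0$ there.

Now let $j$ overtake $i$, and suppose that equality holds at both $v_i$ and $v_j$. Then~\eqref{e:tight} holds for $S=\{k\in A_{v_i}:u_k\le u_i\}$ and for $S'=A_{v_j}$, and we have $i\in S\setminus S'$ and $j\in S'\setminus S$. On $(0,\gamma_N)$, the function $z_{S\cup S'}+z_{S\cap S'}=z_S+z_{S'}$ has derivative $z_S^2+z_{S'}^2$. But~\eqref{e:Z1} requires its derivative to be at least
\[
z_{S\cup S'}^2+z_{S\cap S'}^2=z_S^2+z_{S'}^2+2z_{S\setminus S'}\,z_{S'\setminus S}>z_S^2+z_{S'}^2
\]
almost everywhere. This contradiction proves (c).\qed

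\subsection{Parallel links}
\emph{Proof of Theorem~\ref{t:links}:}
Fix $\mu>0$. Write $G(c)=\int p^2dx$ and
\[
G_k=\frac{\partial G}{\partial c_k}=\int_0^\infty\frac{2p\,dx}{(1+2p)(\mu_k+x)} .
\]
Where the right side of~\eqref{e:p} is at least $2$, it is at most $2p^2$. So $G(c)\ge\frac C2\log\frac{C}{2\max_k\mu_k}$ with $C=\sum_kc_k$, and the maximum in~\eqref{e:Delta} is attained. Fix a maximizer $c$. Then $\mu_ke^{G_k}\ge\alpha^{2d_k}$, with equality if $c_k>0$. Together with~\eqref{e:p}, this gives
\begin{equation}\label{e:Psi}
\Psi(\mu)=\sum_kc_kG_k-G(c)=\int_0^\infty\frac{p^2}{1+2p}\,dx .
\end{equation}
Define increasing bijections $a_k$ of $[0,\infty)$ by
\begin{equation}\label{e:a}
a_k(x)=\int_0^x\frac{dx'}{(1+2p(x'))(\mu_k+x')},\qquad\text{so that}\qquad\lim_{x\to\infty}(\mu_k+x)e^{-a_k(x)}=\mu_ke^{G_k}.
\end{equation}

Index the packets by their link $k$ and time stamp $j$. For $\tau>\beta j$, put $q_{k,j}(\tau)=e^{-\tau}z_{k,j}(e^{-\tau})$. Then $z_{k,j}(0)=\lim_{\tau\to\infty}e^\tau q_{k,j}(\tau)$, and~\eqref{e:Z1} and~\eqref{e:Z2} become
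\begin{equation}\label{e:q}
-dq_S\ge(q_S+q_S^2)\,d\tau,\qquad\int q_{k,j}\,d\tau\le\beta r_k .
\end{equation}

\emph{Upper bound.} For a feasible family with horizon $T$, put
\[
Q_k(a)=\frac1{\beta T}\sum_jq_{k,j}(\beta j+a),\qquad P_k(a)=\int_a^\infty Q_k,\qquad b_k=\lim_{a\to\infty}e^aP_k(a).
\]
Then $P_k(0)\le r_k$ and $b_k=\frac1{\beta T}\sum_j\alpha^{2j}z_{k,j}(0)$. We sum~\eqref{e:Z3} over $t$ and use $\beta/(1-e^{-\beta})\le e^{\beta/2}=1/\alpha$ to get
\begin{equation}\label{e:avg}
\frac1T\sum_t\delta_t\le\frac1\alpha\sum_k\alpha^{2d_k}b_k .
\end{equation}

Fix $x>0$, and write $p=p(x)$ and $a_k=a_k(x)$. Let $F(\tau)$ be the sum of $q_{k,j}(\tau)$ over the packets with $\tau>\beta j+a_k$. It jumps up by at most $q_{k,j}(\beta j+a_k)$ when a packet joins the sum. Otherwise it decreases at rate at least $F+F^2$, by~\eqref{e:q}. Hence
\[
\beta T\sum_kQ_k(a_k)\ge\int_0^\infty(F+F^2)\,d\tau,\qquad\beta T\sum_kP_k(a_k)=\int_0^\infty F\,d\tau .
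\]
No packet joins after $\tau^*=\beta T+\max_ka_k$, so $F(\tau^*+s)\le1/(e^s-1)$ for $s>0$. If $p>0$, bound $2pF-F^2$ by $p^2$ up to time $\tau^*+\log(1+1/p)$, and by $2pF$ afterwards. This gives
\[
\int_0^\infty(2pF-F^2)\,d\tau\le p^2\big(\tau^*+\log(1+1/p)+2\big).
\]
Put $\epsilon(x)=p^2(\max_ka_k+\log(1+1/p)+2)$, and $\epsilon=0$ if $c=0$. We conclude that, for almost every $x$,
\begin{equation}\label{e:key}
\frac{d}{dx}\sum_k(\mu_k+x)P_k(a_k(x))=\sum_k\Big(P_k(a_k)-\frac{Q_k(a_k)}{1+2p}\Big)\le\frac{p^2}{1+2p}+\frac{\epsilon(x)}{\beta T}.
\end{equation}
The function $\epsilon$ does not depend on $T$. It is integrable, since it is continuous and $O(x^{-2}\log x)$. Integrating~\eqref{e:key} and using~\eqref{e:Psi} and~\eqref{e:a}, we get
\[
\sum_k\alpha^{2d_k}b_k\le\sum_k\mu_ke^{G_k}b_k\le\sum_k\mu_kr_k+\Psi(\mu)+O(1/T).
\]
Substitute this in~\eqref{e:avg}, let $T\to\infty$, and take the infimum over $\mu$.

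\emph{Lower bound.} Now define $Q_k$ by $Q_k(a_k(x))=c_k/(\mu_k+x)$. Define $P_k$ and $b_k$ from $Q_k$ as before, and put $r_k^\mu=P_k(0)$. Differentiating this definition and~\eqref{e:p} gives
\begin{equation}\label{e:Qprop}
-Q_k'(a_k(x))=(1+2p(x))\,Q_k(a_k(x)),\qquad\sum_kQ_k(a_k(x))\,a_k'(x)=-p'(x).
\end{equation}
Thus $\sum_kP_k(a_k(x))=p$ and $\sum_kQ_k(a_k(x))=p+p^2$. So~\eqref{e:key} holds with equality and without the error term. Since $b_k=0$ when $c_k=0$, we obtain
\begin{equation}\label{e:eq}
\sum_k\alpha^{2d_k}b_k=\mu\cdot r^\mu+\Psi(\mu).
\end{equation}

Put $q_{k,j}(\tau)=\int_{\tau-\beta j}^{\tau-\beta j+\beta}Q_k(a)\,da$. We check that this family satisfies~\eqref{e:q} with $r=r^\mu$. The rate constraint is immediate. For the other constraint, consider the measure $Q_k(a)\,da$ on the pairs $(k,a)$. By~\eqref{e:Qprop}, its image under $(k,a_k(x))\mapsto p(x)$ is Lebesgue measure on $(0,p(0)]$. For any $S$ and $\tau$, the number $q_S(\tau)$ is the measure of a set of pairs, and $-\dot q_S(\tau)$ is the integral of $1+2p$ over that set. This integral is at least $\int_0^{q_S}(1+2p)\,dp=q_S+q_S^2$, as required.

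For this family $z_{k,j}(0)=\alpha^{-2j}(1-\alpha^2)b_k$, so $\alpha^{2t}z_{A_t}(0)\to\sum_k\alpha^{2d_k}b_k$ as $t\to\infty$. Write $\underline\delta(r)=\liminf_T\delta^T$. By~\eqref{e:eq}, for every $\mu>0$,
\[
\underline\delta(r^\mu)\ge\mu\cdot r^\mu+\Psi(\mu).
\]
Since $\cZ$ is convex, $\underline\delta$ is concave on $\R_+^K$, and it is nondecreasing. Let $\mu^0\ge0$ be a supergradient at the given $r>0$. For any $\mu>\mu^0$,
\[
\Psi(\mu)\le\underline\delta(r^\mu)-\mu^0\cdot r^\mu\le\underline\delta(r)-\mu^0\cdot r .
\]
Hence $\Delta(r)\le\underline\delta(r)+(\mu-\mu^0)\cdot r$. Letting $\mu\to\mu^0$ completes the proof.\qed

\medskip
\emph{Proof of Corollary~\ref{c:both}:}
For link $k$ alone, changing the variable of integration from $x$ to $p$ gives $G_k=2\log(1+p(0))$, and~\eqref{e:Psi} becomes $\mu_kp(0)^2$. So the value of $\Psi$ for this link is $\Psi_k(\mu_k)=(\alpha^{d_k}-\sqrt{\mu_k})_+^2$. The function $\mu_kr_k+\Psi_k(\mu_k)$ is convex and has minimum $\Delta_k$, attained only at $\mu_k^*=\alpha^{2d_k}/(1+r_k)^2$.

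For two links, $\Psi\ge\max(\Psi_1,\Psi_2)$, which gives the weak inequality. Suppose that equality holds. A minimizing sequence in~\eqref{e:Delta} must then converge to $\mu^*$. As a supremum of continuous functions, $\Psi$ is lower semicontinuous, so
\[
\Psi(\mu^*)=\Psi_1(\mu_1^*)=\Psi_2(\mu_2^*)>0 .
\]
Since $d_1\ne d_2$, this forces $\mu_1^*\ne\mu_2^*$. Distinct vectors $c$ then give distinct right sides in~\eqref{e:p}, and $p^2$ is a strictly convex function of that right side. The function maximized in~\eqref{e:Delta} is therefore strictly concave in $c$. But it has two different maximizers, one on each axis, which is a contradiction.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}\label{sec:disc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We assumed a constant coefficient $\alpha$ to keep the notation simple. The proofs of Theorems~\ref{t:ach} and~\ref{t:conv} use only that the Gauss--Markov process is a rescaled, time-changed Brownian motion. They apply without change to time-varying correlation coefficients $\alpha_t\in(0,1)$, with $\alpha^{2t}$ replaced by $\alpha_1^2\cdots\alpha_t^2$. After normalizing the variance, this includes random walks and unstable processes over a finite horizon. Higher-order processes and correlated components need a new idea. The natural analogues of the $\lambda_i$ are then matrices, which do not put the packets in a total order.

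The schedule is known in advance throughout. If the delays are random and hidden from the sender, the possible sets of received packets are no longer nested, and the problem contains Gaussian multiple description coding. Our converse also does not cover networks whose relays combine packets.

Our codes need the norms of the innovations to concentrate, because the hash of a slow packet is sized for side information that does not yet exist. We do not know whether the Gauss--Markov process remains the hardest, in the presence of overtaking, under the weaker moment assumption of~\cite{JPT}. Finally, our achievability result is asymptotic in $n$. The question raised in~\cite{JPT} of the optimal encoder in a fixed dimension is not settled here.

\end{document}
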